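# The price of playing golf with integer strokes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The golf problem of Rinaldi, Voigt and Woeginger asks for $k$ real stroke lengths that represent $n$ given integer distances with as few strokes as possible. These authors showed that integer stroke lengths can be suboptimal for every $k\ge3$, and asked whether the loss is bounded by a constant factor. We prove that it is. The integrality gap $\alpha_k$ satisfies $3/2-1/k\le\alpha_k<5/2$ for all $k$, and $\alpha_k=3/2+O(1/k)$. Moreover, $\alpha_3=7/6$ and $\alpha_4=5/4$. We also show that the problem is strongly NP-hard when $k$ is part of the input.

**Keywords:** golf problem – mixed integer program – integrality gap – geometry of numbers – strong NP-hardness.

## 1. Introduction

Rinaldi, Voigt and Woeginger [9] found a golf course on which it pays to practise strokes of fractional length.

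> *The twelve holes lie at distances 2, 3, 5, 11, 11, 14, 16, 17, 17, 19, 21 and 21. A player learns three stroke lengths and may use each of them forwards or backwards. With the lengths 5.5, 8.5 and 10.5 the course takes 24 strokes. With any three integer lengths it takes at least 25.*

Here the integer player loses about four percent. How large can the loss be on other courses? Does it grow without bound when both players may learn more stroke lengths? If it does not, where does it settle?

Formally, an instance of the *golf problem* consists of a vector $d$ of $n$ positive integers and a positive integer $k$. With $\|\cdot\|$ denoting the $\ell_1$-norm, the problem reads

$$\begin{array}{lll}\min & \sum_{j=1}^k\|z_j\| & \\ \text{s.t.} & \sum_{j=1}^k s_jz_j=d & \\ & s_j\in\mathbb R_{\ge0},\quad z_j\in\mathbb Z^n & \text{for } j=1,\dots,k.\end{array}$$

The column $z_j$ records how often, and in which direction, the stroke length $s_j$ is used at each hole. Let OPT be the optimal value, and let INT be the optimal value when all $s_j$ must be integers. The *integrality gap* $\alpha_k$ is the supremum of INT/OPT over all instances with $k$ stroke lengths.

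The integrality results of [9] give $\alpha_1=\alpha_2=1$ and $\alpha_k>1$ for $k\ge3$. The lower bound established there is $1+1/(13k-15)$, which tends to 1. Whether $\alpha_k$ is bounded is the principal open question of [9]. The classical conversion of independent lattice vectors into a basis (see Cassels [3]) yields $\alpha_k=O(k)$, and we know of no better earlier bound. Bukh, van Hintum and Keevash [2] compare rational and integer additive bases, but they fix the number of summands and let the number of generators grow.

This paper bounds the gap and determines its limit. We prove that, for an absolute constant $C$ and all $k$,

$$\frac32-\frac1k\;\le\;\alpha_k\;\le\;\min\Big\{\frac52-\frac1{2k},\ \frac32+\frac Ck\Big\}.$$

Section 2 collects properties of optimal solutions. Section 3 proves the lower bound and shows that it is exact for $2\le k\le4$. Sections 4 and 5 prove the two upper bounds. Section 6 strengthens the NP-hardness theorem of [9] to strong NP-hardness, which answers a second question of that paper. Section 7 lists what remains open.

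## 2. First observations on optimal solutions

We write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and $v_p$ for the $p$-adic valuation, with $v_p(0)=\infty$. The sign restriction on $s_j$ is immaterial, since $z_j$ may be negated. Hence OPT is the least total norm of $k$ integer vectors whose real span contains $d$. Likewise, INT is the least total norm of $k$ integer vectors whose integer span contains $d$.

**Lemma 2.1.** *If some optimal solution has only $k'<k$ non-zero columns, then $\mathrm{INT}\le\min\{3/2,\alpha_{k'}\}\cdot\mathrm{OPT}$.*

*Proof.* The solution is also optimal for $k'$ stroke lengths, which gives the factor $\alpha_{k'}$. For the factor $3/2$, round each $s_j$ to a nearest integer $s_j'$. Replace one zero column by the integer vector $d-\sum_j s_j'z_j$, whose norm is at most $\mathrm{OPT}/2$. ∎

Call an instance *critical* if $\mathrm{INT}>\mathrm{OPT}$ and no optimal solution has a zero column. In an optimal solution of a critical instance, the columns are linearly independent and all $s_j$ are non-zero, as otherwise a column could be replaced by zero. In particular, the $s_j$ are rational.

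For a critical instance we always fix an optimal solution $s$, $Z=(z_1,\dots,z_k)$ that minimizes $\det(Z^TZ)$, and we use the following notation.

- We put $\lambda_j=\|z_j\|$ and order the columns so that $\lambda_1\le\dots\le\lambda_k$. We write $W=\sum_j\lambda_j=\mathrm{OPT}$.
- $N>1$ is the least common denominator of the $s_j$, and $a=Ns$. Thus $Za=Nd$.
- $\omega$ is the number of distinct primes dividing $N$.
- For a prime $p\mid N$ we put $S_p=\{j: p\nmid a_j\}$. This set is non-empty.

**Lemma 2.2.** *In a critical instance, let $x\in\mathbb R^k\setminus\mathbb Z^k$ satisfy $Zx\in\mathbb Z^n$. Then $\sum_j\langle x_j\rangle\lambda_j>\lambda_i$ for every $i$ with $x_i\notin\mathbb Z$. Consequently $\sum_j\langle x_j\rangle>1$.*

*Proof.* After subtracting an integer vector we have $|x_j|=\langle x_j\rangle$ for all $j$. Replacing $z_i$ by $Zx$ preserves the real span and multiplies $\det(Z^TZ)$ by $x_i^2<1$. The new solution is therefore not optimal, and $\lambda_i<\|Zx\|\le\sum_j|x_j|\lambda_j$. The second claim follows by taking $i$ as large as possible. ∎

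Lemma 2.2 says that the unit octahedron is *admissible* for the lattice $\mathbb Z^k+\mathbb Zs$. Such octahedra were studied in low dimensions by Minkowski and Mordell [8], and in high dimensions by Moshchevitin and Raigorodskii; see Fadin [5] and the references there. The use of the sets $S_p$ in Lemmas 2.3 and 5.1 follows the latter line of work. We include the short proofs.

**Lemma 2.3.** *In a critical instance, let $T\subseteq\{1,\dots,k\}$, and let $Q$ be the product of the primes $p\mid N$ with $S_p\subseteq T$. Then $Q\le|T|!$.*

*Proof.* We may assume $T\neq\emptyset$. The vector $x=a/Q$ has order $Q$ modulo $\mathbb Z^k$, is integral outside $T$, and satisfies $Zx\in\mathbb Z^n$. Its restriction to $T$ generates, together with $\mathbb Z^T$, a lattice of determinant $1/Q$. By Lemma 2.2 this lattice has no non-zero point in the open unit $\ell_1$-ball. Minkowski's convex body theorem gives $2^{|T|}/|T|!\le2^{|T|}/Q$. ∎

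The next lemma completes $k-1$ vectors to an integral solution.

**Lemma 2.4.** *Let $y,b_2,\dots,b_k\in\mathbb Z^n$, and suppose that $Nd=Ay+\sum_jc_jb_j$ with integers $c_j$ and $A\ne0$. Put $t=\prod_{p\mid N}p^{v_p(A)}$. Then there is an integer $m'$ coprime to $N$ such that*

$$w=\frac tN\,y+\sum_j\frac{m'c_j}{N}\,b_j$$

*is an integer vector and $d$ lies in the integer span of $w,b_2,\dots,b_k$.*

*Proof.* The integer $m=A/t$ is coprime to $N$, so $mm'=1+eN$ for some integers $m'$ and $e$. Then $w=m'd-te\,y$ and $d=mw-e\sum_jc_jb_j$. ∎

Subtracting integer multiples of the $b_j$ from $w$ does not change this integer span. We use this freely below.

## 3. A lower bound, and the case with at most four stroke lengths

The lower bound rests on the lattice $\mathbb Z^k\cup(\mathbb Z+\frac12)^k$, the standard example in which the shortest independent vectors need not form a basis.

Let $k\ge2$ and $M\ge1$. Let $Z$ be the matrix with $M$ copies of the row $2e_j$ for each $j=1,\dots,k$, and one row $e_1+e_j$ for each $j=2,\dots,k$. For an odd positive integer $B$, put

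$$s(B)=\tfrac12(B,B^2,\dots,B^k)^T,\qquad d(B)=Zs(B).$$

The entries of $d(B)$ are positive integers, and $\mathrm{OPT}\le2Mk+2k-2$.

There are finitely many integer matrices $Z'$ of the same format as $Z$ with cost below $M(3k-2)$. Suppose that the column space of such a matrix does not contain that of $Z$. Then some vector $y$ satisfies $y^TZ'=0$ and $y^TZ\ne0$. As $y^Td(B)$ is a non-zero polynomial in $B$, the matrix $Z'$ can represent $d(B)$ for only finitely many $B$. Fix an odd $B$ that avoids all these exceptional values.

Now suppose that $d(B)=Z's'$ is an integral solution of cost below $M(3k-2)$. By the choice of $B$ we have $Z'=ZX$ for an invertible matrix $X$, and hence $s(B)=Xs'$. Every column $x$ of $X$ satisfies $2x_j\in\mathbb Z$ and $x_1+x_j\in\mathbb Z$, so it lies in $\mathbb Z^k$ or in $(\mathbb Z+\frac12)^k$. At least one column is of the second kind, because $s(B)$ is not integral. That column has norm at least $k/2$, and every other column has norm at least 1. The cost of $Z'$ is thus at least $2M(k/2+k-1)=M(3k-2)$, a contradiction.

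Therefore $\mathrm{INT}\ge M(3k-2)$. Letting $M$ grow gives the following result, which is trivial for $k=1$.

**Theorem 3.1.** *For every $k$ we have $\alpha_k\ge3/2-1/k$.*

We next prove the matching upper bound for $2\le k\le4$. By Lemma 2.1 and induction from $\alpha_1=1$, it suffices to treat critical instances.

Suppose that an index $i$ lies in every set $S_p$. Apply Lemma 2.4 with $y=z_i$ and with the other columns as the $b_j$. Then $t=1$. Reducing the coefficients of the $b_j$ in $w$ to $[-\frac12,\frac12]$ gives

$$\mathrm{INT}\le W-\lambda_i+\frac{\lambda_i}N+\frac12\sum_{j\in R\setminus\{i\}}\lambda_j,\qquad\text{where } R=\{j:s_j\notin\mathbb Z\}.\tag{1}$$

If moreover $i=\max R$, then $\lambda_i\ge\frac1k\sum_{j\in R}\lambda_j$, and (1) yields $\mathrm{INT}\le(3/2-1/k)W$.

If $N$ is even, Lemma 2.2 applied to $a/2$ shows that $|S_2|\ge3$. For an odd prime $p\mid N$ and $j\in S_p$, the mean of $\langle ca_j/p\rangle$ over $c=1,\dots,p-1$ equals $(p+1)/(4p)\le1/3$. So Lemma 2.2 shows that $|S_p|\ge4$. Consequently, for $k\le4$ the index $\max R$ lies in every $S_p$, except in one case: $k=4$, $N$ is even, $S_2=\{1,2,3\}$, and $s_4\notin\mathbb Z$.

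In that case $N\ge4$. Apply Lemma 2.2 with $i=4$ to both $s$ and $s+a/2$, and add the two inequalities. Since $\langle x\rangle+\langle x+\frac12\rangle=\frac12$, we obtain

$$2\lambda_4<\tfrac12(\lambda_1+\lambda_2+\lambda_3)+\lambda_4,$$

and so $\lambda_4<\frac32\lambda_3$. The index 3 lies in every $S_p$, and (1) gives

$$\mathrm{INT}\le\tfrac54W+\tfrac14(\lambda_1+\lambda_2+\lambda_4)-\lambda_3<\tfrac54W.$$

This settles the last case.

**Theorem 3.2.** *We have $\alpha_3=7/6$ and $\alpha_4=5/4$.*

## 4. The case with an arbitrary number of stroke lengths

In general the sets $S_p$ need not have a common index. We therefore apply Lemma 2.4 with $y=z_1$ and $b_j=z_j-u_jz_1$, for small integers $u_j$. This gives $A=a_1+\sum_{j\ge2}u_ja_j$.

Making $A$ coprime to $N$ is the modulo $N$ extended gcd problem of Storjohann [11]. We need only the weaker property $t\le N$, and this allows us to keep $\sum_j|u_j|\le k$. The following lemma uses Erdős's device of discarding, for each prime, a term of highest valuation (see [4]). As usual, $\pi(x)$ is the number of primes up to $x$.

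**Lemma 4.1.** *Let $P$ be a set of $\nu\ge1$ primes, and put $r=\lceil\nu/2\rceil$. Let $x$ and $b\ne0$ be integers with $v_p(x)\ge v_p(b)$ for all $p\in P$. Then there is an integer $u$ with $|u|\le r$ such that the exponents $e_p=v_p(x+ub)-v_p(b)$ are finite, and the set $P^0=\{p\in P:e_p=0\}$ satisfies*

$$|P^0|\ge\max\{r,\ 2r-1-\pi(2r)\}\qquad\text{and}\qquad\prod_{p\in P}p^{e_p}\le\prod_{p\in P^0}p.$$

*Proof.* For $\nu=1$, one of $u=0$ and $u=1$ gives $e_p=0$. Let $\nu\ge2$. For each $p\in P$, mark one integer $u_p\in[-r,r]$ that maximizes $v_p(x+u_pb)$. For an unmarked $u\in[-r,r]$ we have $v_p(x+ub)\le v_p((u-u_p)b)$, and therefore

$$p^{e_p}\le2r\qquad\text{for all }p\in P.\tag{2}$$

Hence the set $C(u)=\{p\in P:e_p>0\}$ contains only primes up to $2r$, and $|C(u)|\le\pi(2r)\le r$.

We claim that $|C(u)|\le\nu-r$ for some unmarked $u$. If $\nu=2r$, an unmarked value exists and has this property. If $\nu=2r-1$, then $r\ge2$ and there are two unmarked values $u\ne u'$. Suppose that $|C(u)|=|C(u')|=r$. Then both sets consist of all the primes up to $2r$, and each of these $r$ primes divides $u-u'$. This is impossible, since their product is at least $(r+1)!>2r$.

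Fix $u$ as in the claim. Then $|P^0|\ge r$. At least $\nu-\pi(2r)$ primes of $P$ exceed $2r$, and they all lie in $P^0$. This gives the other bound on $|P^0|$. Together with (2), it also gives $\prod_{p\in P}p^{e_p}\le(2r)^{\nu-r}\le\prod_{p\in P^0}p$. ∎

**Lemma 4.2.** *In a critical instance there are integers $u_2,\dots,u_k$ such that $A=a_1+\sum_{j\ge2}u_ja_j$ is non-zero, $\prod_{p\mid N}p^{v_p(A)}\le N$, and*

$$\sum_j|u_j|+\frac12\max_j|u_j|\le\min\{k,\ 3\omega/2\}.$$

*Proof.* Put $x_1=a_1$. In step $j=2,\dots,k$ we choose $u_j$ and put $x_j=x_{j-1}+u_ja_j$. Let $P_j$ be the set of primes $p\mid N$ with

$$v_p(a_j)\le v_p(x_{j-1})\qquad\text{and}\qquad v_p(a_j)<v_p(a_i)\ \text{ for all }i>j.$$

If $P_j$ is empty, put $u_j=r_j=0$ and $P_j^0=\emptyset$. Otherwise apply Lemma 4.1 to $P_j$, $x_{j-1}$ and $a_j$, and denote the resulting data by $u_j$, $r_j$, $e_{p,j}$ and $P_j^0$.

A prime $p\in P_j^0$ satisfies $v_p(x_j)<v_p(a_i)$ for all $i>j$. Later steps do not change this valuation, so $p$ belongs to no later set $P_i$. Thus the sets $P_j^0$ are pairwise disjoint.

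Let $g_j=\gcd(x_j,a_{j+1},\dots,a_k)$. Then $g_1$ is coprime to $N$, $g_k=|A|$, and $g_{j-1}=\gcd(g_j,a_j)$. Consider a prime $p\mid N$.

- If $p\notin P_j$, then $v_p(g_j)\le v_p(a_j)$, and hence $v_p(g_j)=v_p(g_{j-1})$.
- If $p\in P_j$, then $v_p(g_{j-1})=v_p(a_j)$, and hence $v_p(g_j)\le v_p(x_j)=v_p(g_{j-1})+e_{p,j}$.

It follows that $v_p(A)$ is finite, so $A\ne0$, and that

$$\prod_{p\mid N}p^{v_p(A)}\le\prod_j\prod_{p\in P_j}p^{e_{p,j}}\le\prod_j\prod_{p\in P_j^0}p\le N.$$

It remains to bound the $u_j$. Let $r=\max_jr_j\le\lceil\omega/2\rceil$. We use both bounds on $|P^0_j|$ in one step with $r_j=r$, and $r_j\le|P_j^0|$ in all other steps. This gives

$$\sum_j|u_j|+\frac12\max_j|u_j|\le\omega+\min\Big\{\frac r2,\ \pi(2r)+1-\frac r2\Big\}\le\omega+\min\Big\{\frac r2,\,4\Big\}.\tag{3}$$

The last step uses $\pi(x)\le x/4+3$ for even $x$. For $x<152$ this is read off from the list of primes. For $x\ge152$ it follows from the bound $\pi(x)<1.25506\,x/\ln x$, valid for $x>1$, of Rosser and Schoenfeld [10].

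The right side of (3) is at most $3\omega/2$. To compare it with $k$, let $Q_i$ be the product of the first $i$ primes. Lemma 2.3 gives $Q_\omega\le k!$. On the other hand,

$$Q_1>1!,\qquad Q_3=30>4!,\qquad Q_7=510510>9!,\qquad Q_{10}=6469693230>13!.$$

Furthermore, $Q_i>m!$ forces the $i$-th prime to exceed $m$, and so it implies $Q_{i+1}>(m+1)!$. Hence $k-\omega$ is at least $1,2,3,4$ in the respective ranges $1\le\omega\le2$, $3\le\omega\le6$, $7\le\omega\le9$ and $\omega\ge10$. In each range the right side of (3) is at most $k$. ∎

Take the $u_j$ from Lemma 4.2, and put $b_j=z_j-u_jz_1$ for $j\ge2$. Then $Nd=Az_1+\sum_ja_jb_j$. Lemma 2.4 provides a vector $w=(t/N)z_1+\sum_j\theta_jb_j$ with $t\le N$. We shorten $w$ by rounding at a vertex, in the spirit of Beck and Fiala [1].

The point $\theta$ lies in the polytope

$$\Big\{\xi:\ \lfloor\theta_j\rfloor\le\xi_j\le\lceil\theta_j\rceil\text{ for all }j,\quad\sum_ju_j\xi_j=\sum_ju_j\theta_j\Big\}.$$

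Every vertex has at most one fractional coordinate. Choose a random vertex with mean $\theta$. If it has a fractional coordinate, round that coordinate up or down at random, again preserving the mean. Call the resulting integer vector $\xi$.

An unbiased rounding of a number with fractional part $\varphi$ has expected error $2\varphi(1-\varphi)\le\frac12$. Therefore

$$\mathbb E\,|\theta_j-\xi_j|\le\frac12\qquad\text{and}\qquad\mathbb E\,\Big|\sum_ju_j(\theta_j-\xi_j)\Big|\le\frac12\max_j|u_j|.$$

Consider the vector

$$w'=w-\sum_j\xi_jb_j=\Big(\frac tN-\sum_ju_j(\theta_j-\xi_j)\Big)z_1+\sum_j(\theta_j-\xi_j)z_j.$$

For some outcome, $\|w'\|\le(1+\frac12\max_j|u_j|)\lambda_1+\frac12(W-\lambda_1)$. The $b_j$ have total norm at most $W-\lambda_1+\lambda_1\sum_j|u_j|$. Since $d$ lies in the integer span of $w',b_2,\dots,b_k$, every critical instance satisfies

$$\mathrm{INT}\le\frac32W+\Big(\min\{k,\ 3\omega/2\}-\frac12\Big)\lambda_1.\tag{4}$$

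We have $\lambda_1\le W/k$, and non-critical instances have ratio at most $3/2$ by Lemma 2.1. This answers the question of [9].

**Theorem 4.3.** *For every $k$ we have $\alpha_k\le5/2-1/(2k)$.*

## 5. The case with many stroke lengths

For a critical instance, let $F=\{j:2s_j\notin\mathbb Z\}$ and $\kappa=|F|$. Every odd prime $p\mid N$ has $S_p\subseteq F$, so Lemma 2.3 gives

$$\omega\le\kappa+1.\tag{5}$$

If $\kappa$ is bounded, then (4) already gives the ratio $3/2+O(1/k)$. For large $\kappa$ we will make $A$ coprime to $N$ at a small cost, and recover this cost from the indices in $F$. Throughout the section, $o(\kappa)$ denotes a bound that depends on $\kappa$ alone.

**Lemma 5.1.** *In a critical instance there is a set $T$ of $o(\kappa)$ indices that meets every $S_p$.*

*Proof.* Fix an integer $L\ge2$, and select each index of $F$ independently with probability $L^{-1/2}$. A prime divisor $p>L!$ of $N$ is odd and has $|S_p|>L$ by Lemma 2.3. So its set is missed with probability at most $e^{-\sqrt L}$. Now add one index from every set $S_p$ that was missed. By (5), the expected size of the result is at most

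$$\kappa L^{-1/2}+(\kappa+1)e^{-\sqrt L}+L!.$$

Since $L$ was arbitrary, the claim follows. ∎

The next lemma supplies the saving. Coefficients that are very close to $\frac12$ gain almost nothing from ordinary rounding, and we handle them by changing two generators.

**Lemma 5.2.** *Let $y,b_2,\dots,b_k$ and $w=y/N+\sum_j\theta_jb_j$ be integer vectors, where $N\theta_j\in\mathbb Z$ for all $j$. Put*

$$\beta=\sum_j\|b_j\|,\qquad\gamma=\sum_{j:\,2\theta_j\notin\mathbb Z}\|b_j\|.$$

*Then the integer span of $w,b_2,\dots,b_k$ has $k$ generators of total norm at most $\frac32\beta-\frac1{52}\gamma+4\|y\|$.*

*Proof.* By subtracting multiples of the $b_j$ from $w$ and negating some $b_j$, we may assume that $\theta_j=\frac12-\delta_j$ with $0\le\delta_j\le\frac12$. Put $\sigma=\sum_j\delta_j\|b_j\|$. The generators $w,b_2,\dots,b_k$ have total norm at most $\frac32\beta-\sigma+\|y\|$. So we may assume that $\sigma<\gamma/52$.

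Let $X=\{j:0<\delta_j\le\frac14\}$. Then $\sum_{j\in X}\|b_j\|\ge\gamma-4\sigma>0$. Choose $i\in X$ with smallest $\delta_i$, and let $M=\lceil1/(4\delta_i)\rceil$. For $m=0,\dots,M-1$ define

$$\begin{aligned}v&=2w-\sum_jb_j=\frac2N\,y-2\sum_j\delta_jb_j,\\ w_m&=w+mv=\frac{2m+1}N\,y+\sum_j\Big(\frac12-(2m+1)\delta_j\Big)b_j.\end{aligned}$$

The $k$ vectors $v$, $w_m$ and $b_j$ $(j\ne i)$ have the required integer span, since they generate first $w$ and then $b_i$. Clearly $\|v\|\le2\|y\|+2\sigma$.

We have $0<(2m+1)\delta_i<\frac34$, so the coefficient of $b_i$ in $w_m$ lies in $[-\frac12,\frac12]$. Since $\delta_i\ge1/(2N)$, we also have $(2m+1)/N<\frac32$. Reduce the coefficients of the $b_j$ with $j\ne i$ to $[-\frac12,\frac12]$. The resulting vector $w_m'$ satisfies

$$\|w_m'\|\le\frac32\|y\|+\frac\beta2-\sum_{j\in X}\big\langle(2m+1)\delta_j\big\rangle\,\|b_j\|.\tag{6}$$

For $j\in X$ we have $M\sin(2\pi\delta_j)\ge4M\delta_j\ge1$. With $\langle x\rangle\ge\sin^2(\pi x)/\pi$ we get

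$$\frac1M\sum_{m=0}^{M-1}\big\langle(2m+1)\delta_j\big\rangle\ \ge\ \frac1\pi\Big(\frac12-\frac{\sin(4\pi M\delta_j)}{4M\sin(2\pi\delta_j)}\Big)\ \ge\ \frac1{4\pi}\ >\ \frac1{13}.$$

Hence for some $m$ the sum in (6) is at least $(\gamma-4\sigma)/13$. For this $m$, the generators $v$, $w_m'$ and $b_j$ $(j\ne i)$ have total norm at most

$$\frac32\beta+3\sigma-\frac\gamma{13}+4\|y\|\ \le\ \frac32\beta-\frac\gamma{52}+4\|y\|.\qquad∎$$

We also need Iwaniec's theorem [7]: a run of consecutive integers, each divisible by one of $\nu\ge2$ given primes, has length $O((\nu\log\nu)^2)$. By the Chinese remainder theorem, it follows that there is an absolute integer constant $c\ge2$ with the following property. If one residue class is forbidden modulo each of $\nu\ge1$ distinct primes, then some integer in $[0,c\nu^3)$ avoids all the forbidden classes.

Now consider a critical instance with large $\kappa$. Take $T$ from Lemma 5.1, and put

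$$\ell=\big\lceil\log_2\big(c(\kappa+1)^3\big)\big\rceil,\qquad f=\ell+|T|=o(\kappa),\qquad\mu=\lambda_f.$$

Here $f\le\kappa\le k$ once $\kappa$ is large. Let $h_0,\dots,h_{\ell-1}$ be the $\ell$ smallest indices outside $T$. They are at most $f$, so their columns have norm at most $\mu$.

We first choose integers $u_j$ for $j\in T$ such that

$$A=\sum_{i=0}^{\ell-1}2^ia_{h_i}+\sum_{j\in T}u_ja_j$$

is coprime to $N$. As in [11], the multipliers are chosen one at a time. Assign each prime $p\mid N$ to the largest index in $S_p\cap T$, and let $\nu_j$ be the number of primes assigned to $j$. Go through $T$ in increasing order. A prime assigned to $j$ does not divide $a_j$, but it divides $a_i$ for all later $i\in T$. It therefore forbids exactly one residue class for $u_j$. So we may take $0\le u_j<c\nu_j^3\le2^\ell$ if $\nu_j\ge1$, and $u_j=0$ otherwise.

Write $u_j=\sum_{i<\ell}\varepsilon_{ji}2^i$ in binary. Each $u_j$ has $O(\sqrt{\nu_j})$ non-zero digits. By the Cauchy–Schwarz inequality and (5), the total number of non-zero digits is $O(\sqrt{|T|\,\omega})=o(\kappa)$.

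Put $y=z_{h_0}$, and define $k-1$ vectors $b_j$ $(j\ne h_0)$ by

$$b_j=\begin{cases}z_{h_i}-2z_{h_{i-1}}&\text{if }j=h_i\text{ with }i\ge1,\\ z_j-\sum_i\varepsilon_{ji}z_{h_i}&\text{if }j\in T,\\ z_j&\text{otherwise.}\end{cases}$$

Their total norm is $\beta\le W+o(\kappa)\mu$. Modulo their integer span we have $z_{h_i}\equiv2^iy$, and $z_j\equiv u_jy$ for $j\in T$. Hence $Nd=Ay+\sum_jc_jb_j$ with integers $c_j$, where $c_j=a_j$ for all indices of the third kind.

Lemma 2.4 now applies with $t=1$ and gives a vector $w=y/N+\sum_j\theta_jb_j$. There are at least $\kappa-o(\kappa)$ indices $j\in F\setminus T$ with $j>f$. Each of them has $\|b_j\|=\lambda_j\ge\mu$ and $\theta_j=m's_j$. As $m'$ is coprime to $N$, each also has $2\theta_j\notin\mathbb Z$. So Lemma 5.2 applies with $\gamma\ge(\kappa-o(\kappa))\mu$, and it yields

$$\mathrm{INT}\le\frac32W-\Big(\frac\kappa{52}-o(\kappa)\Big)\mu.$$

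Thus there is an absolute integer constant $\kappa_0$ such that $\mathrm{INT}\le\frac32W$ whenever $\kappa\ge\kappa_0$. If $\kappa<\kappa_0$, then (4) and (5) give $\mathrm{INT}\le\frac32W+\frac32\kappa_0W/k$. Combining this with Lemma 2.1 and Theorem 3.1, we obtain the limit of the gap.

**Theorem 5.3.** *There is an absolute constant $C$ such that $3/2-1/k\le\alpha_k\le3/2+C/k$ for all $k$. In particular, $\alpha_k$ tends to $3/2$.*

## 6. The strong NP-hardness proof

We reduce from the NP-complete vertex cover problem [6]: given a graph $(V,E)$ and a positive integer $q\le|V|$, is there a set of $q$ vertices that meets every edge? As in [9], we force a stroke length by repeating a distance many times.

Let $\nu=1+|V|+|E|$. Choose $\nu$ positive integers that satisfy no non-trivial integer linear relation whose coefficient vector has norm at most 5. A greedy choice must avoid at most $5(2\nu+1)^4$ values in each step, so it produces numbers of magnitude $O(\nu^4)$ in polynomial time. Name these numbers $x$, $c_v$ $(v\in V)$ and $g_e$ $(e\in E)$, in such a way that $x<c_v<g_e$ for all $v$ and $e$. Put

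$$\Phi=\{x\}\cup\{c_v-x:v\in V\}\cup\{g_e-c_v:e\in E,\ v\in e\}.$$

The listed members of $\Phi$, the $c_v$ and the $g_e$ are positive and pairwise distinct.

The golf instance has $k=|\Phi|+q$ stroke lengths. Its distances are:

- each $g_e$, once;
- each $c_v$, repeated $M_1=|E|+1$ times;
- each member of $\Phi$, repeated $M_2=2|V|M_1+2|E|+1$ times.

Put $K=|\Phi|M_2+(2|V|-q)M_1+2|E|$.

**Lemma 6.1.** *If there is a vertex cover with $q$ vertices, then $\mathrm{OPT}\le K$.*

*Proof.* Take as stroke lengths the members of $\Phi$ and the numbers $c_v$ with $v$ in the cover. Every other $c_v=x+(c_v-x)$ takes two strokes. So does every $g_e=c_v+(g_e-c_v)$, where $v$ covers $e$. The total is $K$. ∎

**Lemma 6.2.** *If $\mathrm{OPT}\le K$, then there is a vertex cover with $q$ vertices.*

*Proof.* Consider a solution with at most $K$ strokes. A distance that is not a stroke length needs at least two strokes. As $(|\Phi|+1)M_2>K$, every member of $\Phi$ is a stroke length. If fewer than $q$ of the $c_v$ were stroke lengths, the total would be at least $K+M_1-|E|>K$. So the stroke lengths are exactly the members of $\Phi$ and $q$ of the $c_v$.

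This leaves at most $2|E|$ strokes for the distances $g_e$, and hence exactly two for each. An equation $g_e=\pm s\pm s'$ with stroke lengths $s,s'$ is a relation of norm at most 5 among the chosen numbers, so it must hold identically. Comparing the coefficients of $g_e$ shows that one of the two terms is $g_e-c_v$ with $v\in e$. The other term then equals $c_v$. Thus the $q$ vertices $v$ for which $c_v$ is a stroke length cover every edge. ∎

Both the number and the magnitude of the distances are polynomial in the size of the graph. The two lemmas therefore give the following.

**Theorem 6.3.** *The golf problem, with $k$ part of the input, is NP-hard in the strong sense.*

## 7. Conclusions

We have shown that the integrality gap of the golf problem is bounded and has limit $3/2$, and that the problem has no pseudo-polynomial algorithm unless P = NP.

We have not determined $\sup_k\alpha_k$, which lies between $3/2$ and $5/2$, and we have not computed the constant $C$. Is $\alpha_k\le3/2$ for every $k$? By Section 5, an instance with a larger ratio must have an optimal solution in which fewer than $\kappa_0$ stroke lengths lie outside $\frac12\mathbb Z$. Our reduction lets $k$ grow, so it leaves open the question of [9] on polynomial-time solvability for fixed $k\ge2$.

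We close with the three questions of the introduction. *How much can the integer player lose with three stroke lengths?* At most one sixth of the optimal score, and suitable courses come arbitrarily close to this. *Does the loss grow without bound?* No: the integer player always needs less than $5/2$ times the optimal score. *Where does it settle?* As the number of stroke lengths grows, the worst-case loss tends to fifty percent.
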